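# THE ERROR THRESHOLD FOR VOTING IN RANKING AND SELECTION WITH COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classification approach to ranking & selection (R&S) with covariates runs independent R&S procedures at many covariate values and lets the selected systems vote. For continuous means it is known to be consistent if each run errs with probability $\alpha<1/p$, where $p$ is the number of systems. We determine the threshold that replaces $1/p$ when the means have structure in the decision variables and the final optimality gap may be $c$ times that of the runs. Our impossibility results cover every classifier that sees only the selections, under a worst-case valid procedure. For means that are additive and concave in $n$ integer variables with no linking constraint, the threshold is exponentially small in $n$ if $c<2$, is polynomially small if $c=2$, and converges to $(c-2)/(2c-2)$ if $c>2$. A single capacity constraint can keep the threshold superpolynomially small until $c$ is nearly $\sqrt n$.

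## 1 INTRODUCTION

In ranking & selection with covariates (R&S+C), the best of $p$ simulated systems depends on a covariate that is revealed after the simulation has ended. Keslin et al. (2022) proposed treating this as a classification problem. At each point of a covariate design they run an R&S procedure whose probability of good selection (PGS) is at least $1-\alpha$, where "good" means within $\delta$ of the best. They keep only the selected system, which we call the *label*. At a new covariate value they return the most frequent label among the $k$ nearest design points.

Their Theorem 1 shows that this plurality vote drives the PGS to one, provided that $\alpha<1/p$. The condition is severe when the systems are combinations of decision variables, as in their inventory example. With $n$ products and $L$ order quantities for each, $p=L^n$, while the customary $\alpha=0.05$ allows only $p\le19$.

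There are three natural ways to seek a weaker condition. One can replace the plurality vote by another classifier. One can use known structure, such as the additivity and concavity of expected profit in the order quantities. And one can accept a final gap of $c\delta$ for some $c\ge1$. This paper determines how much these changes can achieve together.

We first give a formula for a threshold $\alpha^\star(c)$ that applies to any scale-invariant class of means. Below it, a nearest-neighbor vote is consistent for continuous means. Above it, there is a valid R&S procedure whose labels defeat every classifier and every design.

We then evaluate the threshold. For additive concave means in $n$ integer variables with no linking constraint, it has three regimes.

| Final gap $c\delta$ | Threshold as $n\to\infty$, with $c$ and $L$ fixed |
|---|---|
| $1\le c<2$ | $e^{-\Theta(n)}$, and exactly $2^{-n}$ at $c=1$ |
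| $c=2$ | between $1/(nL)$ and $O(n^{-1/4}\sqrt{\ln n})$ |
| $c>2$ | converges to $\dfrac{c-2}{2(c-1)}$ |

At $\alpha=0.05$, the coordinatewise median of the labels is therefore consistent for any number of variables when $c>19/9$, and no classifier has this guarantee when $c<19/9$. The same pattern holds for unordered factors and for blocks of interacting variables.

Finally, we allow constraints. For means in a $D$-dimensional linear space containing the constants, on any finite feasible set, the threshold is at least $1/(8D)$ once $c\ge\sqrt{2D}$. One capacity constraint shows that $1/D$ is the right order, and that $\sqrt D$ is right up to a logarithmic factor.

Section 2 reviews related work, Section 3 states and proves the results, and Section 4 applies them to inventory problems.

## 2 LITERATURE

Most R&S+C methods fit a metamodel to each system's mean; see Shen et al. (2021). The classification approach is due to Keslin et al. (2022). Keslin et al. (2025) establish the existence of a design with a pointwise PGS guarantee and give a post-experiment bound on the optimality gap. Lin et al. (2025) derive convergence rates for smoothing inexact solutions of continuous, strongly convex problems. In machine learning, Joshi et al. (2025) learn from demonstrations when many answers are acceptable. Their goal is to match the demonstrator's performance, whereas ours is to remove its errors.

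Our threshold is defined through a variant of the depth of Tukey (1975). The case $c=1$ rests on known geometry. Basu and Oertel (2017) bound depth by Helly numbers, and the Helly number of the $n$-dimensional integer lattice is $2^n$ (Doignon 1973). Helly-type numbers also limit the tolerable fraction of faulty processors in distributed agreement (Mendes et al. 2015; Nowak and Rybicki 2019). We claim no new geometry at $c=1$.

Trading accuracy for confidence by aggregating independent solutions goes back to Nemirovski and Yudin (1983). When error is measured in a *known* metric, a factor of three suffices for every $\alpha<1/2$ (Hsu and Sabato 2016). Minsker (2015) proves that the geometric median in a Banach space achieves the factor $2(1-\alpha)/(1-2\alpha)$. This is our curve $\alpha=(c-2)/(2c-2)$, and our guarantee for the median is a close relative of his. In R&S+C the loss is *unknown*. Our main construction shows that, for many variables, no aggregation rule can then improve on this factor. To our knowledge, this converse and the resulting phase transition are new.

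For constrained problems we use the entrywise-power argument with which Alon (2009) bounds the rank of perturbed identity matrices.

## 3 VOTING THRESHOLDS FOR R&S+C

Let $\mathcal Z$ be the set of $p\ge2$ systems. At covariate value $\boldsymbol x$, replications of system $z$ are i.i.d. normal with unknown mean $\mu_z(\boldsymbol x)$ and unknown variance. The *gap vector* of a mean vector $\mu$ is $g(z)=\max_y\mu_y-\mu_z$. We write $g_{\boldsymbol x}$ for the gap vector at $\boldsymbol x$.

Prior knowledge is described by a *model*, which is a nonempty set $\mathcal M\subseteq\Re^{\mathcal Z}$ of mean vectors that is closed under multiplication by positive scalars. Let $\mathcal G$ be its set of gap vectors. Throughout, $\delta>0$, $0<\alpha<1$ and $c\ge1$.

A *classifier* is any possibly randomized function of the design, the labels and the new covariate value $\boldsymbol x_0$. It may know the model and the R&S procedure, but it sees neither the simulation outputs nor the sample sizes.

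### 3.1 Voting Without Covariates

Suppose first that the distribution $q$ of the labels is known. If a system $z$ has gap greater than $c\delta$, then every label $y$ with $g(y)\ge g(z)/c$ is an error of the R&S procedure. This suggests defining

$$
\operatorname{dep}_c(z,q)=\min_{g\in\mathcal G}\,q\{y:g(y)\ge g(z)/c\},\qquad
\alpha^\star(c)=\min_q\,\max_{z\in\mathcal Z}\,\operatorname{dep}_c(z,q).\tag{1}
$$

Only finitely many sets occur in the first minimum. Depth is therefore continuous in $q$, and both minima are attained. Depth is also nondecreasing in $c$ and at least $q(z)$, so $\alpha^\star(c)\ge1/p$.

A *voting rule* $\phi$ maps distributions on $\mathcal Z$ to systems. It *has depth $a$* if $\operatorname{dep}_c(\phi(q),q)\ge a$ for every $q$. The rule that returns a deepest system has depth $\alpha^\star(c)$.

### 3.2 Voting With Covariates

Any voting rule gives a classifier.

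> **Algorithm 1** Nearest-neighbor classifier with voting rule $\phi$
>
> 1. Run the R&S procedure at each of $m$ design points and store the labels.
> 2. Given $\boldsymbol x_0$, let $\widehat q$ be the empirical distribution of the labels at the $k$ design points nearest to $\boldsymbol x_0$ in Euclidean distance.
> 3. Return $\phi(\widehat q)$.

We use the assumptions of Keslin et al. (2022), with the model added.

- **(A1):** The design points are i.i.d. from a distribution $F$ on $\mathscr X\subseteq\Re^d$, and every ball about $\boldsymbol x_0\in\mathscr X$ has positive probability.
- **(A2):** The means are continuous on $\mathscr X$, and $\mu(\boldsymbol x)\in\mathcal M$ for all $\boldsymbol x$.
- **(A3):** The label $R(\boldsymbol x)$ satisfies $\Pr\{g_{\boldsymbol x}(R(\boldsymbol x))\le\delta\}\ge1-\alpha$ for all $\boldsymbol x$.
- **(A4):** Given the design, the runs are independent.

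**Theorem 1** Fix a model and $c\ge1$.

(a) Suppose (A1)–(A4) hold and $\phi$ has depth $a>\alpha$. There is a $\pi>0$, not depending on $m$ or $k$, such that

$$
\Pr\{g_{\boldsymbol x_0}(\phi(\widehat q))>c\delta\}\le e^{-2k(a-\alpha)^2}+\Pr\{\mathrm{Binomial}(m,\pi)<k\}.
$$

Hence, if $\alpha<\alpha^\star(c)$, the PGS of the deepest-system rule at gap $c\delta$ tends to one as $k\to\infty$ and $k/m\to0$.

(b) Suppose $\alpha>\alpha^\star(c)$. There is an R&S procedure with PGS at least $1-\alpha$ at gap $\delta$ for all normal configurations, and there are at most $p$ problems satisfying (A2), with the following property. For every $m$, every design and every classifier based on independent runs, the PGS at gap $c\delta$ is at most $1-1/p$ on one of these problems. The design may be chosen sequentially from the labels.

A real procedure does not know the means, so part (b) cannot simply postulate unfavorable labels. The next lemma shows that they can be produced from simulation output.

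**Lemma 1** Let $\mu^1,\dots,\mu^N$ be distinct mean vectors with gap vectors $g^1,\dots,g^N$. Let $q$ have full support and satisfy $q\{g^j\ge\delta\}<\alpha$ for all $j$. Then some two-stage randomized procedure has PGS at least $1-\alpha$ at gap $\delta$ for all normal configurations, and has label distribution exactly $q$ whenever the outputs are independent with unit variances and the mean vector is one of the $\mu^j$.

*Proof.* Choose $\eta>0$ so that the boxes $\{\mu:\|\mu-\mu^j\|_\infty\le\eta\}$ are disjoint and $g^j(y)+4\eta\le\delta$ whenever $g^j(y)<\delta$. In particular, $4\eta\le\delta$. For any $\gamma\in(0,1)$, the two-stage estimator of Stein (1945) and a union bound give an estimate $\widehat\mu$ with
$$\Pr\{\|\widehat\mu-\mu\|_\infty\le\eta\}\ge1-\gamma$$
for all means and variances.

If $\widehat\mu$ falls in box $j$, the procedure draws its label from a distribution $q^j$ specified below. If it falls in no box, the procedure returns a maximizer of $\widehat\mu$.

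Under $\mu^j$, with independent unit-variance outputs, let $P_{jl}$ be the probability that $\widehat\mu$ falls in box $l$. Let $H_{jy}$ be the probability that it falls in no box and $y$ is returned. As $\gamma\to0$, we have $P\to I$ and $H\to0$. For small $\gamma$, let $q^j$ be row $j$ of
$$Q=P^{-1}(\boldsymbol 1q^\top-H).$$
The rows sum to one because $P\boldsymbol1+H\boldsymbol1=\boldsymbol1$, and each row tends to $q$. We may therefore fix $\gamma$ so that every $q^j$ is a probability distribution with $\gamma+q^j\{g^j\ge\delta\}<\alpha$. The identity $PQ+H=\boldsymbol1q^\top$ says that the label has distribution $q$ under every $\mu^j$.

Now take any configuration, and suppose $\|\widehat\mu-\mu\|_\infty\le\eta$. If $\widehat\mu$ is in no box, the label has gap at most $2\eta\le\delta$. If it is in box $j$, then $\|\mu-\mu^j\|_\infty\le2\eta$, so every $y$ with $g^j(y)<\delta$ has true gap at most $g^j(y)+4\eta\le\delta$. The error probability is thus at most $\gamma+\max_jq^j\{g^j\ge\delta\}<\alpha$. □

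*Proof of Theorem 1.* Part (a) follows the localization argument of Keslin et al. (2022), with depth replacing their counting step. Let $\mathcal B=\{y:g_{\boldsymbol x_0}(y)>\delta\}$. By continuity there is a ball about $\boldsymbol x_0$ on which every member of $\mathcal B$ has gap greater than $\delta$. Let $\pi>0$ be its probability.

Condition on a design with at least $k$ points in this ball. The $k$ nearest labels are independent, and each lies in $\mathcal B$ with probability at most $\alpha$. If $z=\phi(\widehat q)$ has $g_{\boldsymbol x_0}(z)>c\delta$, then $\{y:g_{\boldsymbol x_0}(y)\ge g_{\boldsymbol x_0}(z)/c\}\subseteq\mathcal B$, so $\widehat q(\mathcal B)\ge a$. By Hoeffding's inequality this has probability at most $e^{-2k(a-\alpha)^2}$.

For (b), continuity of depth gives a $q$ of full support under which every system has depth less than $\alpha$. For each $z$ choose $g^z\in\mathcal G$ with $q\{g^z\ge g^z(z)/c\}<\alpha$. Then $g^z(z)>0$, so we may rescale to obtain $g^z(z)=c\delta$. Since $\mathcal Z$ is finite, a further factor slightly greater than one leaves the set $\{g^z\ge\delta\}$ unchanged. We now have
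$$g^z(z)>c\delta,\qquad q\{g^z\ge\delta\}<\alpha.$$

Let problem $z$ have independent unit-variance outputs and a mean vector in $\mathcal M$ with gap vector $g^z$, constant in the covariate. Apply Lemma 1 to the distinct mean vectors. In every one of these problems the labels are i.i.d. from $q$, wherever the design points are placed. The classifier's output therefore has the same distribution in all of them. Some $z$ is returned with probability at least $1/p$, and it has gap greater than $c\delta$ in problem $z$. □

**Remark 1** If $\mathcal M=\Re^{\mathcal Z}$, the indicator of $z$ is a gap vector, so $\operatorname{dep}_c(z,q)=q(z)$. The deepest system is then the plurality winner, and $\alpha^\star(c)=1/p$ for every $c$. Without structure, neither another classifier nor a larger gap improves the threshold of Keslin et al. (2022).

### 3.3 Additive Means

Suppose that a system consists of $n$ *blocks*, so that $\mathcal Z=V^n$ and
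$$\mu_z(\boldsymbol x)=\sum_{i=1}^nu_i(z_i,\boldsymbol x).$$
We consider two kinds of block, each with an *order* $h$. In both cases $L\ge2$.

- **Concave:** $V=\{0,\dots,L-1\}^b$, each $u_i(\cdot,\boldsymbol x)$ is the restriction of an arbitrary concave function on $\Re^b$, and $h=2^b$.
- **Unordered:** $V$ has $L$ elements, each $u_i(\cdot,\boldsymbol x)$ is arbitrary, and $h=L$.

A *loss* is a function $f=\max_Vu-u$, where $u$ is allowed in a block. The gap vectors are exactly the sums $g(z)=\sum_if_i(z_i)$ of losses. Let $\mathrm{kl}(s,t)$ be the relative entropy of Bernoulli$(s)$ with respect to Bernoulli$(t)$.

**Theorem 2** Consider $n\ge2$ blocks of order $h$, and let $\varepsilon_n=2\sqrt{h\ln n}\;n^{-1/4}$.

(a) If $1\le c<h$, then $h^{-n}\le\alpha^\star(c)\le e^{-n\,\mathrm{kl}(1/c,1/h)}$. In particular, $\alpha^\star(1)=h^{-n}$.

(b) If $c=h$, then $1/(n|V|)\le\alpha^\star(c)\le\varepsilon_n$.

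(c) If $c>h$, then
$$
\frac{c-h}{h(c-1)}\le\alpha^\star(c)\le\frac{c-h}{h(c-1)}+\varepsilon_n.
$$
A rule that votes separately in each block has the depth on the left. For concave blocks with $b=1$, the coordinatewise median is such a rule.

The proof uses three known results.

1. If $X\sim\mathrm{Binomial}(N,t)$ and $t\le s\le1$, then $\Pr\{X\ge Ns\}\le e^{-N\mathrm{kl}(s,t)}\le e^{-2N(s-t)^2}$ (Hoeffding 1963).
2. Every finitely supported distribution on $\Re^r$ has a point such that each closed halfspace containing it has mass at least $1/(r+1)$ (Rado 1946).
3. Every finitely supported distribution on $\mathbb Z^r$ has an *integer* point such that each closed halfspace containing it has mass at least $2^{-r}$ (Basu and Oertel 2017, using Doignon 1973).

The points in results 2 and 3 lie in the convex hull of the support, since otherwise a separating halfspace would have mass zero.

**Lemma 2** A block of order $h$ has the following properties.

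(i) For every distribution $\nu$ on $V$ there is a *center* $v\in V$ such that $\nu\{f\ge f(v)\}\ge1/h$ for every loss $f$.

(ii) There are points $v_1,\dots,v_h\in V$ and losses $f^1,\dots,f^h$ such that $f^j(v_l)=I(j=l)$ and $\max_jf^j(v)\ge1$ for all $v\in V$.

*Proof.* For an unordered block, take a mode in (i), and take all the points and their indicators in (ii).

For a concave block, take the point $v$ from result 3. A subgradient of $f$ at $v$ gives a halfspace containing $v$ on which $f\ge f(v)$, which proves (i). When $b=1$, any median in $V$ serves.

For (ii), enumerate $\{0,1\}^b$ as $v_1,\dots,v_h$ and set
$$f^j(v)=\max\{0,\;1+(2v_j-\boldsymbol1)^\top(v-v_j)\}.$$
This function is convex. At $v=v_l$ the inner product is minus the Hamming distance between $v_j$ and $v_l$, so $f^j(v_l)=I(j=l)$. For any $v\in V$, choosing $v_j=\min(v,\boldsymbol1)$ coordinatewise gives $f^j(v)\ge1$. □

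*Proof of Theorem 2.* We prove the upper bounds in (b) and (c) together, after the other claims.

*Part (a).* The $n$ blocks can be regarded as one block of the same kind with order $h^n$. Lemma 2(i) then gives $\alpha^\star(c)\ge\alpha^\star(1)\ge h^{-n}$.

Conversely, let $q$ be uniform on $\{v_1,\dots,v_h\}^n$. Given $z$, choose $j(i)$ with $f^{j(i)}(z_i)\ge1$, and put $g(y)=\sum_if^{j(i)}(y_i)$. Then $g(z)\ge n$, while $g(Y)\sim\mathrm{Binomial}(n,1/h)$ for $Y\sim q$. Result 1 gives the upper bound. Using only the first term of $g$ also shows that
$$\alpha^\star(c)\le1/h\quad\text{for every }c.\tag{2}$$

*Lower bound in (b).* Represent each system by its $n$ indicator vectors. These representations lie in a product of simplices of dimension $n(|V|-1)$. On this product, a gap vector extends to the linear function $\bar g(\nu_1,\dots,\nu_n)=\sum_i\mathrm E_{\nu_i}f_i$.

Given $q$, let $\xi=(\nu_1,\dots,\nu_n)$ be the point from result 2, and let $z_i$ be a center of $\nu_i$. Losses are nonnegative, so $\bar g(\xi)\ge g(z)/h$ for every $g\in\mathcal G$. Hence
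$$q\{g\ge g(z)/h\}\ge q\{\bar g\ge\bar g(\xi)\}\ge\frac1{n(|V|-1)+1}\ge\frac1{n|V|}.$$

*Lower bound in (c).* Let $z_i$ be a center of the $i$th marginal of $q$. Take $g\in\mathcal G$ with $W=g(z)>0$, and define
$$T(y)=\sum_{i=1}^nf_i(z_i)\,I\big(f_i(y_i)\ge f_i(z_i)\big).$$
Then $T\le g$, $T\le W$ and $\mathrm E_qT\ge W/h$. With $\tau=q\{T\ge W/c\}$, it follows that $1/h\le\tau+(1-\tau)/c$. Therefore
$$q\{g\ge W/c\}\ge\tau\ge\frac{c-h}{h(c-1)}.$$

*Upper bounds in (b) and (c).* The last inequality is nearly tight when $g(Y)$ either equals $W$ or lies just below $W/c$. We construct one label distribution for which *every* system $z$ has a gap vector of this kind.

If $n<4h^2$, then $\varepsilon_n>1$ and there is nothing to prove. Otherwise, Bertrand's postulate gives a prime $s$ with $h\le\sqrt n/2<s\le\sqrt n$. Put
$$a=\frac{c-h}{h(c-1)},\qquad t=\sqrt{\frac{h\ln s}{s}},\qquad\beta=a+t.$$
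Then $s^{-1/2}\le t\le\varepsilon_n/2$. If $\beta>1/h$, the claim follows from (2), so assume $\beta\le1/h$. Define
$$\theta=\frac{1-h\beta}{h(1-\beta)}=1-\frac{h-1}{h(1-\beta)}.$$
Replacing $\beta$ by $a$ in this formula gives $1/c$. Direct calculation therefore yields
$$
(1-h\beta)\,\frac{1-\theta}{h-1}=\theta,\qquad
\frac1c-\theta=\frac{(h-1)\,t}{h(1-\beta)(1-a)}\ge\frac t2.\tag{3}
$$

Identify $s^2$ of the blocks with the plane $\mathbb Z_s^2$, and fix any remaining blocks at $v_1$. For $j=1,\dots,h$, a *$j$-line* is a set $\{(w,jw+r):w\in\mathbb Z_s\}$ with $r\in\mathbb Z_s$. The $j$-lines partition the plane. Because $s$ is prime and $s>h$, two lines of different slopes meet in exactly one point.

Let $q$ be the distribution of the system $Y$ generated as follows.

1. Draw a slope $J$ uniformly from $\{1,\dots,h\}$.
2. *Lock* each $J$-line independently with probability $h\beta$. Set every block on a locked line to $v_J$.
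3. Set each other block in the plane independently, to $v_J$ with probability $\theta$ and to each $v_l$, $l\ne J$, with probability $(1-\theta)/(h-1)$.

Fix any $z\in V^n$. By Lemma 2(ii), there is a $j$ such that $f^j(z_i)\ge1$ for at least $s^2/h$ blocks in the plane. Some $j$-line $\ell$ contains a set $S$ of at least $s/h$ of these blocks. Take
$$g(y)=\sum_{i\in S}f^j(y_i).$$
Then $g(z)\ge|S|$, and $g(Y)$ counts the blocks in $S$ that are set to $v_j$.

The event that $J=j$ and $\ell$ is locked has probability $\beta$. Outside this event there are two cases.

- If $J=j$ and $\ell$ is not locked, then $g(Y)\sim\mathrm{Binomial}(|S|,\theta)$ by step 3.
- If $J=j'\ne j$, the blocks of $S$ lie on distinct $j'$-lines and are therefore independent. Each equals $v_j$ with probability $(1-h\beta)(1-\theta)/(h-1)$, which is $\theta$ by (3). Again $g(Y)\sim\mathrm{Binomial}(|S|,\theta)$.

Result 1 and (3) now give
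$$
\operatorname{dep}_c(z,q)\le\beta+e^{-2|S|(t/2)^2}\le\beta+e^{-st^2/(2h)}=a+t+s^{-1/2}\le a+\varepsilon_n.
$$
Since $z$ was arbitrary, the proof is complete. □

**Remark 2** The plurality vote gains almost nothing from additivity. In either kind of block, the indicator $f$ of a suitable single point is a loss; for a concave block take the origin. Let $g(z)=(c+1)\delta f(z_1)$, so that at least $p/2$ systems are optimal. If $\alpha>2/p$, put a mass strictly between $2/p$ and $\alpha$ on one bad system, and spread almost all the rest evenly over the optimal systems. Lemma 1 realizes a full-support distribution of this form. As $k\to\infty$, plurality then selects the bad system with probability tending to one.

**Remark 3** The unavoidable error does not vanish as blocks are added. Suppose $\alpha$ exceeds the threshold for $n_0$ blocks. In the proof of Theorem 1(b), extend the gap vectors by zero losses and extend $q$ by independent uniform blocks. The error is then at least $|V|^{-n_0}$ for every $n\ge n_0$.

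### 3.4 Constrained Decisions

When a constraint links the blocks, separate votes may return an infeasible system. The next theorem gives a guarantee for every feasible set and shows that a capacity constraint is nearly the worst case. Part (a) applies, for example, to additive means on any subset of $V^n$, with $D=n(|V|-1)+1$.

**Theorem 3** (a) Suppose $\mathcal M$ lies in a linear space of dimension at most $D$ that contains the constant vectors. Then
$$
\alpha^\star(c)\ge\tfrac14\,c^{-2\lceil12D/c^2\rceil}\quad\text{if }c\ge4,\qquad
\alpha^\star(c)\ge\frac1{8D}\quad\text{if }c\ge\sqrt{2D}.
$$

(b) For all $n\ge1$, $L\ge2$ and $c\ge1$ there is a capacity $B$ such that additive concave means on $\mathcal Z=\{z\in\{0,\dots,L-1\}^n:\sum_iz_i\le B\}$ have
$$
\alpha^\star(c)\le\min\left\{\frac1{n+1},\ \exp\left(-\frac1c\left\lfloor\frac n{8c}\right\rfloor\right)\right\}.
$$
For $L=2$ these means are affine in $z$, so (a) applies with $D=n+1$.

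*Proof.* For (a), we show that a small threshold yields a large matrix that is close to the identity and has rank at most $D$. Write $a=\alpha^\star(c)>0$, and assume $a<1$. Let $q$ attain the minimum in (1). For each $z$ there is a $g^z\in\mathcal G$ with $g^z(z)=1$ and $q\{g^z\ge1/c\}\le a$.

Draw $Z_1,\dots,Z_K$ independently from $q$, where $K=\lceil1/(2a)\rceil$. The expected number of ordered pairs $i\ne l$ with $g^{Z_i}(Z_l)\ge1/c$ is at most $K(K-1)a\le K/2$. Fix an outcome with at most $K/2$ such pairs, and delete one index from each pair. This leaves $N\ge K/2\ge1/(4a)$ indices.

On these indices, the matrix $A_{il}=g^{Z_i}(Z_l)$ has unit diagonal and off-diagonal entries in $[0,1/c)$. Its rank is at most $D$, because all gap vectors lie in the given linear space.

Following Alon (2009), raise each entry to a positive integer power $r$. The multinomial expansion shows that the new matrix has rank at most $\rho=\binom{D+r-1}{r}$. The squared trace of a real square matrix is at most its rank times its squared Frobenius norm, so
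$$N^2\le\rho\,(N+N^2c^{-2r}).$$
If $\rho\le c^{2r}/2$, this gives $N\le2\rho$ and hence $a\ge1/(8\rho)$.

For $c\ge\sqrt{2D}$, take $r=1$, so that $\rho=D$. For $c\ge4$, take $r=\lceil12D/c^2\rceil$. Then
$$
\rho\le\big(e(1+D/r)\big)^r\le\big(e(\tfrac1{16}+\tfrac1{12})c^2\big)^r\le(c^2/2)^r\le c^{2r}/2.
$$
Both bounds in (a) follow.

For (b), first take $B=1$. There are $n+1$ systems, and the indicator of each is affine in $z$. The uniform distribution therefore shows that $\alpha^\star(c)\le1/(n+1)$.

If $\lfloor n/(8c)\rfloor\ge1$, consider also $B=\lfloor n/(8c)\rfloor$. Let $q$ be uniform on the binary vectors with exactly $B$ ones, and fix a feasible $z$.

- If $\sum_iz_i<B$, the gap vector $g(y)=B-\sum_iy_i$ shows that $z$ has depth zero.
- If some $z_i\ge2$, the gap vector $g(y)=\max\{0,y_i-1\}$ shows the same.
- Otherwise $z$ is binary with $B$ ones. Take $g(y)=\sum_iz_iy_i$, so that $g(z)=B$.

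In the last case, put $r=\lceil B/c\rceil$. A union bound over the $r$-element subsets of the support of $z$ gives
$$
q\{g\ge B/c\}\le\binom Br\Big(\frac Bn\Big)^r\le\Big(\frac{ecB}{n}\Big)^r\le\Big(\frac e8\Big)^r\le e^{-B/c}.
$$
Choosing the capacity with the smaller bound proves (b). □

**Remark 4** For the worst model of dimension $D$ and $4\le c\le\sqrt{2D}$, Theorem 3 places $\ln(1/\alpha^\star(c))$ between constant multiples of $D/c^2$ and $(D/c^2)\ln c$. The worst-case threshold is of exact order $1/D$ for $c\ge\sqrt{2D}$. It decays faster than every power of $1/D$ when $c=o(\sqrt{D/\ln D})$.

## 4 ANALYTICAL EVALUATION

In a single-period inventory problem, the expected profit from ordering $Q$ units of a product is its price times $\mathrm E[\min\{Q,\text{demand}\}\mid\boldsymbol x]$, less a linear purchase cost. Total expected profit is thus additive and concave in the order quantities, whatever the demand distribution. We take additivity and concavity as the model.

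### 4.1 Two-product Problem

The eight systems of Keslin et al. (2022) are the orders $(100z_1,150z_2)$ with positive integers $z_1,z_2$ and total at most 600. Their theorem requires $\alpha<1/8$.

These systems are the integer points of a triangle, so result 3 gives $\alpha^\star(1)\ge1/4$. They include the square $\{1,2\}^2$, so the construction in Theorem 2(a), shifted by one unit, gives the reverse inequality. At the original gap $\delta$, the threshold for this model is therefore exactly $1/4$.

### 4.2 Many-product Problem

Take $\alpha=0.05$ and $n$ products with no shared capacity. At the original gap, consistency can be guaranteed if and only if $n\le4$, regardless of the number $L\ge2$ of order quantities. At gap $c\delta$, it can be guaranteed for every $n$ if $c>19/9$, and it cannot be guaranteed for large $n$ if $c<19/9$.

Above this value, few votes are needed. At $c=3$ the coordinatewise median has depth $1/4$. If the $k=13$ nearest design points lie in the ball used in Theorem 1(a), its error probability is at most $\Pr\{\mathrm{Binomial}(13,0.05)\ge4\}<0.004$, for every $n$ and $L$. Theorem 3(b) shows that no positive threshold holds uniformly over $n$ once a shared capacity is allowed.

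These impossibility results treat the R&S procedure as known only to satisfy its PGS guarantee, as Keslin et al. (2022) do. A particular procedure may produce more informative labels. We have not settled the boundary case $\alpha=\alpha^\star(c)$, the exact decay rates in Theorem 2 for $1<c\le h$, or the factor $\ln c$ in Remark 4.
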